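# LOWER BOUNDS IN OPTIMAL INVESTMENT WHEN ONLY THE PERTURBED PRICES ARE OBSERVED

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mostovyi and Sîrbu expanded the value of optimal investment under a perturbation $R+\varepsilon\widetilde R$ of the returns, and corrected the optimal strategy so that it attains the value up to $o(\varepsilon^2)$. Their strategy may use $R$ and $\widetilde R$ separately. We determine how much is lost by strategies that see only the sum, when $\widetilde R$ is independent noise and relative risk aversion is bounded away from zero and infinity. For Brownian returns with a bounded path-dependent drift, and Brownian noise, the loss is $o(\varepsilon^2)$ if and only if the drift is deterministic. We give an explicit lower bound, which is attained under a Malliavin differentiability condition. For rough drifts, the loss can be of order $|\varepsilon|$ or decay arbitrarily slowly. In one-stock Lévy-driven models with bounded jumps and a smooth interior optimal rule, the least loss is, to second order, an explicit fraction of the loss of the uncorrected rule. This fraction depends on the small jumps of $R$, and variance gamma activity is critical.

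*2020 Mathematics Subject Classification.* 91G10, 93E20, 60H07, 60G51.

*Key words and phrases.* Asymptotic analysis, partial information, noise sensitivity, risk-tolerance wealth process.

## 1. Introduction

We ask whether the expansions of [MS24] can be achieved by an investor who observes only the prices at which she trades. That paper admits perturbations of the returns by an orthogonal martingale, possibly with jumps. Such a perturbation changes the information carried by prices. If one only adds to the drift a Lipschitz functional of the path, then $R$ can be recovered from $R^\varepsilon$. After adding independent noise, in general it cannot. The filtration in [MS24] is fixed, so the nearly optimal strategies of its Theorem 4.18 may depend on a process that is not quoted in the perturbed market.

Let $u(x,\varepsilon)$ be the value function of [MS24] for $R^\varepsilon=R+\varepsilon N$, with $N$ independent of $R$. Let $\bar u(x,\varepsilon)$ be the value over strategies adapted to $R^\varepsilon$. In our models they agree at $\varepsilon=0$. For every utility with relative risk aversion bounded away from $0$ and $\infty$, we prove the following.

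(a) Let $N$ be a Brownian motion, and $R$ a Brownian motion with a bounded drift depending on its own past. Then $u-\bar u=o(\varepsilon^2)$ *if and only if the drift is deterministic*. We give a lower bound for the second-order coefficient, and show that it is exact under a smoothness condition (Theorem 4.1).

(b) In the same class, $u-\bar u$ can have the order of any concave modulus of $\varepsilon^2$ with infinite slope at zero. In particular, even the first-order expansion of [MS24] has no general counterpart for $\bar u$ (Theorem 4.2).

(c) Consider one stock driven by a Lévy process and perturbed by Lévy noise, both with bounded jumps. If the base optimal rule is smooth and interior, then
$$u-\bar u=\tfrac12\kappa(\varepsilon)\Gamma\varepsilon^2+o(\varepsilon^2).$$
Here $\frac12\Gamma\varepsilon^2$ is the loss from feeding the perturbed prices into the base rule, and $\kappa(\varepsilon)\in[0,1]$ is explicit in the two Lévy triplets (Theorem 4.5).

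For pure-jump noise with a Lévy density, $\kappa\to0$ if $R$ has a bounded Lévy density, and $\kappa\to1$ if its small jumps are stable-like. In the latter case, no price-adapted correction improves on the base rule at second order. Variance gamma small jumps give a limit strictly between $0$ and $1$. For atomic Lévy measures, $\bar u(x,\cdot)$ can have discontinuities accumulating at zero. All our models satisfy the hypotheses of [MS24].

The expansions in [LMZ18], [MS19] and [MS24] keep the filtration fixed. Kardaras [Kar10] proved continuity of the numéraire portfolio in the filtration, for a fixed continuous price process, and proposed differentiability as a further question. Investment under partial information is treated in [Lak95], and by perturbation methods for particular factor models in [FPS15]. The logarithmic value of information is studied in [ADI06]. We are not aware of earlier versions of (a)–(c).

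Several ideas come from Gaussian analysis. For logarithmic utility, the coefficient in (a) is the deficit in the logarithmic Sobolev inequality [Gro75]. That special case amounts to de Bruijn's identity and the description of the extremals, due to Carlen [Car91] in finite dimensions. See [Cha04] for other entropies. Our use of the Clark–Ocone formula follows [CHL97], with the risk-tolerance wealth process of [KS06] as a weight. The mechanism behind (b) is noise sensitivity in the sense of [BKS99].

Section 2 describes the model, and Section 3 develops the filtering tools. The theorems are stated in Section 4 and proved in Sections 5 and 6. Examples are in Section 7, and the Appendix checks the hypotheses of [MS24].

## 2. The model

### 2.1. Parametrization of perturbations

Under a reference probability $\mathbb Q$, let $R$ and $N$ be independent Lévy martingales on $[0,T]$, starting at $0$ and with bounded jumps. The interest rate is zero, and the returns are
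$$R^\varepsilon=R+\varepsilon N,\qquad |\varepsilon|\text{ small}.$$
Let $\mathbb F=(\mathcal F_t)$ and $\mathbb G^\varepsilon=(\mathcal G^\varepsilon_t)$ be the augmented filtrations of $(R,N)$ and $R^\varepsilon$, respectively. The physical measure is $d\mathbb P=Z_T\,d\mathbb Q$, where $Z$ is a strictly positive $\mathbb G^0$-martingale with $Z_0=1$. Under $\mathbb P$, the noise keeps its law and remains independent of $R$.

We write $\mathbb E$ for $\mathbb E_{\mathbb P}$. Moments and the spaces $L^q$, $q<\infty$, refer to $\mathbb Q$ unless stated otherwise.

### 2.2. Two primal problems

**Assumption 2.1.** The utility $U\in C^2(0,\infty)$ has $U'>0$, and $A(z):=-zU''(z)/U'(z)\in[c_1,c_2]$ for constants $0<c_1\le c_2$.

This is in force throughout. It gives
$$U'(a)/U'(b)\le 1\vee(b/a)^{c_2},\qquad a,b>0.\tag{1}$$

Fix $x>0$. Let $u(x,\varepsilon)$ be the supremum of $\mathbb E[U(\xi)]$ over the terminal values $\xi$ of nonnegative processes $x+H\cdot R^\varepsilon$ with $\mathbb F$-predictable $H$. Let $\bar u(x,\varepsilon)$ be the supremum over $\mathbb G^\varepsilon$-predictable $H$. We call such strategies *price-adapted*. By mixing with cash, we may restrict both problems to $\xi>0$.

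Denote by $X^\varepsilon$ the optimizer for $u(x,\varepsilon)$, and put $X=X^0=x\mathcal E(\pi\cdot R)$ and $y=u_x(x,0)$.

### 2.3. Assumptions on the base model

We work under one of the following conditions.

**Assumption 2.2 (Brownian models).** Under $\mathbb Q$, $R$ and $N$ are standard $d$-dimensional Brownian motions, and $Z=\mathcal E(\lambda\cdot R)$ for a bounded $\mathbb G^0$-predictable $\lambda$.

Here $\lambda$ is the drift of $R$ under $\mathbb P$. The martingale method gives
$$X_t=\mathbb E_{\mathbb Q}[f(\ell)\,|\,\mathcal F_t],\qquad \ell:=\log Z_T,\qquad f(l):=(U')^{-1}(ye^{-l}).$$
The function $f$ maps $\mathbb R$ onto $(0,\infty)$, and $f'=f/A(f)$. Thus $\log f$ is Lipschitz, and $f(\ell)^{\pm1}$ and $f'(\ell)^{\pm1}$ have all moments.

**Assumption 2.3 (Lévy-driven models).** We have $d=1$, $R\not\equiv0$, $|\Delta R|\le\varrho$ for some $\varrho\in(0,1)$, and $\mathbb E_{\mathbb Q}[N_t^2]=t$. The ratio $Z/Z_-$ is bounded away from $0$ and $\infty$, and $\mathbb E_{\mathbb Q}[(Z_T/Z_t)^q|\mathcal F_t]\le C_q$ for all $t$ and $q\ge1$. The optimal proportion $\pi$ is $\mathbb G^0$-predictable and *interior*, that is, $\varrho\|\pi\|_\infty<1$.

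These markets are generally incomplete, and $\mathbb Q$ need not be the optimal martingale measure.

### 2.4. The expansion under full information

Set $d\mathbf R/d\mathbb P=X_TU'(X_T)/(xy)$ and
$$R^\pi=R-[R^c,\pi\cdot R^c]-\sum_{s\le\cdot}\Delta R_s\frac{\pi_s\Delta R_s}{1+\pi_s\Delta R_s}.$$
Let $\mathcal M$ consist of the terminal values of square-integrable $\mathbf R$-martingales $\psi\cdot R^\pi$, with $\psi$ $\mathbb F$-predictable. Put
$$\langle V,V'\rangle_A:=\mathbb E_{\mathbb Q}[wVV']=xy\,\mathbb E_{\mathbf R}[A(X_T)VV'],\qquad w:=Z_T|U''(X_T)|X_T^2 .$$
The associated norm is equivalent to that of $L^2(\mathbf R)$. Let $\alpha$ be the element of least norm in $\pi\cdot N_T+\mathcal M$. Thus $\langle\alpha,V\rangle_A=0$ for $V\in\mathcal M$.

**Proposition 2.4** ([MS24, Theorems 4.11, 4.15 and 4.16]). *Under Assumption 2.2 or 2.3,*
$$u(x,\varepsilon)=u(x,0)-\tfrac12\|\alpha\|_A^2\,\varepsilon^2+o(\varepsilon^2),\qquad \frac1\varepsilon\log\frac{X^\varepsilon_T}{X_T}\to\alpha\ \text{ in probability}.\tag{2}$$

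The Appendix verifies the hypotheses. It also shows that $R^\pi$ is a square-integrable $\mathbf R$-martingale, and that $X_T^{\pm1}$, $w$ and $d\mathbf R/d\mathbb Q$ have all moments.

## 3. Elements of the filtering calculus

Assumption 2.3 holds in this section. Under $\mathbb Q$, the processes $R^\pi$ and $N$ have bounded jumps and bounded drift and variance rates. Kunita's inequality [Kun04] therefore gives, for $q\ge2$,
$$\big\|\sup_t|\psi\cdot R^\pi_t|\big\|_q+\big\|\sup_t|\psi\cdot N_t|\big\|_q\le C_q\|\psi\|_{L^q(dt\otimes\mathbb Q)}.\tag{3}$$
We also have
$$\mathbb E_{\mathbb Q}[G\,|\,\mathcal G_t^\varepsilon]\to G\ \text{ in }L^q,\qquad G\in L^q(\mathcal G^0_t).\tag{4}$$
Indeed, this holds for bounded continuous functions of finitely many values of $R$, and these are dense.

### 3.1. The hidden part of the noise

Let $(\sigma^2,F)$ and $(\tilde\sigma^2,\widetilde F)$ be the diffusion coefficients and Lévy measures of $R$ and $N$ under $\mathbb Q$. For $\varepsilon\ne0$, let $F_\varepsilon$ be the image of $F$ under $z\mapsto z/\varepsilon$. With $0/0:=0$, set
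$$a_\varepsilon=\frac{\varepsilon^2\tilde\sigma^2}{\sigma^2+\varepsilon^2\tilde\sigma^2},\qquad p_\varepsilon=\frac{d\widetilde F}{d(\widetilde F+F_\varepsilon)},$$
where $p_\varepsilon$ takes values in $[0,1]$ and vanishes off the support of $\widetilde F$. Define
$$\kappa(\varepsilon):=(1-a_\varepsilon)\tilde\sigma^2+\int z^2\big(1-p_\varepsilon(z)\big)\,\widetilde F(dz)\in[0,1].\tag{5}$$

Let $C^\varepsilon$ and $\tilde\mu^\varepsilon$ be the continuous martingale part and the compensated jump measure of $R^\varepsilon/\varepsilon$ under $\mathbb Q$. Suppressing $\varepsilon$, put
$$\widehat N:=a_\varepsilon C^\varepsilon+(zp_\varepsilon(z))*\tilde\mu^\varepsilon,\qquad \check N:=N-\widehat N .$$

**Lemma 3.1.** *The process $\widehat N$ is $\mathbb G^\varepsilon$-adapted, $\mathbb E_{\mathbb Q}[\check N_t|\mathcal G_T^\varepsilon]=0$, and $\langle\widehat N\rangle_t=\langle\widehat N,N\rangle_t=(1-\kappa(\varepsilon))t$. Every moment of $\widehat N_t$ is bounded uniformly in $\varepsilon$.*

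*Proof.* Both $N$ and $\widehat N$ have predictable covariation $\tilde\sigma^2t$ with $C^\varepsilon$. Both have predictable covariation $\int_0^t\!\int z\vartheta_s(z)\widetilde F(dz)ds$ with a square-integrable integral $\vartheta*\tilde\mu^\varepsilon$. By martingale representation for the Lévy process $R^\varepsilon$, the variable $\check N_t$ is orthogonal to $L^2(\mathcal G^\varepsilon_T)$. Taking $\vartheta=zp_\varepsilon$ gives the brackets. The moment bounds hold because the jumps and the variance of $\widehat N$ are uniformly bounded. □

### 3.2. Variables that are linear in the noise

Call $V=\sum_jG_j(N_{t_j}-N_{t_{j-1}})$ *simple* if the partition is finite and deterministic and the $G_j$ are $\mathcal G_T^0$-measurable with all moments. Define $\widehat V$ and $\check V$ by replacing $N$ with $\widehat N$ and $\check N$. Let $\mathcal L$ be the $\|\cdot\|_A$-closure of the simple variables.

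**Lemma 3.2.** *For simple $V$ and $V'\in\mathcal L$, as $\varepsilon\to0$,*
$$\langle\widehat V,V'\rangle_A=(1-\kappa(\varepsilon))\langle V,V'\rangle_A+o(1),\qquad \|\widehat V\|_A^2=(1-\kappa(\varepsilon))\|V\|_A^2+o(1).$$
*Consequently, $\|\check V\|_A^2=\kappa(\varepsilon)\|V\|_A^2+o(1)$.*

*Proof.* Since $\|\widehat V\|_A$ is bounded, we may take $V'$ simple. By Lemma 3.1, it suffices to show that $\operatorname{Cov}_{\mathbb Q}(G,\Theta^\varepsilon)\to0$ whenever $G\in L^2(\mathcal G_T^0)$ and $\Theta^\varepsilon$ is a product of two increments of $N$ or $\widehat N$.

As $\Theta^\varepsilon$ is bounded in $L^2$, we may suppose that $G$ depends only on $R^c$ and on the jumps of $R$ of modulus greater than some $\delta>0$. The term $(a_\varepsilon/\varepsilon)R^c$ of $\widehat N$ tends to $0$ in every $L^q$. The rest of $\widehat N$ depends only on $N$ and on the jumps of $R$ of size $O(\varepsilon)$. For small $\varepsilon$, these are jointly independent of $G$. □

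The next lemma needs no integrability of $\eta$. This is what allows us to treat arbitrary strategies.

**Lemma 3.3.** *For $V\in\mathcal L$,*
$$\liminf_{K\to\infty}\ \liminf_{\varepsilon\to0}\Big(\inf_\eta\mathbb E_{\mathbb Q}\big[w\big((V+\eta)^2\wedge K^2\big)\big]-\kappa(\varepsilon)\|V\|_A^2\Big)\ge0,$$
*where $\eta$ ranges over the $\mathcal G_T^\varepsilon$-measurable random variables.*

*Proof.* The square root of the infimum is $1$-Lipschitz in $V$ and at most $\|V\|_A$. Hence we may take $V$ simple.

Fix $K$. By (4), replacing $w$ and the $G_j$ with their conditional expectations $w^\varepsilon$ and $G_j^\varepsilon$ given $\mathcal G^\varepsilon_T$ costs $o(1)$, uniformly in $\eta$. The terms containing $\widehat N$ can then be absorbed into $\eta$. What remains is
$$V^\varepsilon=\sum_jG^\varepsilon_j(\check N_{t_j}-\check N_{t_{j-1}}),\qquad \mathbb E_{\mathbb Q}[V^\varepsilon|\mathcal G^\varepsilon_T]=0.$$

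For real $v$ and $\eta$,
$$(v+\eta)^2\wedge K^2\ \ge\ v^2+2v\eta1_{\{|\eta|\le K/2\}}-16v^4/K^2 .$$
If $|\eta|\le K/2$, this is clear for $|v|\le K/2$, and the right side is negative for other $v$. If $|\eta|>K/2$, it is clear for $|v|\le K/4$, and again the right side is negative for other $v$.

The infimum is therefore at least $\mathbb E_{\mathbb Q}[w^\varepsilon(V^\varepsilon)^2]-C/K^2-o(1)$, with $C$ independent of $K$ and $\varepsilon$. The first term equals $\|\check V\|_A^2+o(1)$, and Lemma 3.2 applies. □

Let $\mathcal S$ be the linear span of the integrands
$$G\,(N_{s'}-N_s)1_{(t,t']},\qquad s<s'\le t<t',\quad G\in L^\infty(\mathcal G_t^0).\tag{6}$$
For $\psi\in\mathcal S$, the variable $\psi\cdot R^\pi_T$ is simple and belongs to $\mathcal M$.

**Lemma 3.4.** *The set $\{\psi\cdot R^\pi_T:\psi\in\mathcal S\}$ is dense in $\mathcal M\cap\mathcal L$. Both $\pi\cdot N_T$ and $\alpha$ belong to $\mathcal L$.*

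*Proof.* Since $w$ is $\mathcal G_T^0$-measurable,
$$L^2(w\,d\mathbb Q)=L^2(\mathcal G^0_T,w\,d\mathbb Q)\otimes L^2(\sigma(N)).$$
The orthogonal projection onto $\mathcal L$ is $P=I\otimes P_1$, where $P_1$ projects onto the closed span of the increments of $N$.

The variables $GG'(R^\pi_{t'}-R^\pi_t)$, with $G\in L^\infty(\mathcal G^0_t)$ and $G'\in L^\infty(\sigma(N_s:s\le t))$, are total in $\mathcal M$. Moreover, $P_1G'$ is a limit of linear combinations of increments of $N$ on $[0,t]$. Thus $P\mathcal M$ lies in the closure of the stated set, which lies in $\mathcal M\cap\mathcal L$. This proves density.

Approximating $\pi$ by step processes and using (3) gives $\pi\cdot N_T\in\mathcal L$. Hence $P\alpha\in\pi\cdot N_T+\mathcal M$, and minimality forces $P\alpha=\alpha$. □

## 4. Expansion theorems

### 4.1. Brownian models

Let $D$ be the Malliavin derivative with respect to the $\mathbb Q$-Brownian motion $R$, and let $\mathbb D^{1,q}$ be the usual Sobolev spaces [Nua06]. If $\ell\in\mathbb D^{1,q}$ for some $q>1$, put
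$$J:=y\,\mathbb E_{\mathbb Q}\Big[f'(\ell)\int_0^T|D_t\ell|^2dt\Big].$$
Otherwise put $J:=\infty$. Let $\Gamma_B:=J-\|\alpha\|_A^2$.

**Theorem 4.1.** *Let Assumptions 2.1 and 2.2 hold.*

1. *We have $\Gamma_B\in[0,\infty]$, and $\Gamma_B=0$ if and only if $\lambda$ agrees $dt\otimes\mathbb P$-a.e. with a deterministic function.*
2. *With no further assumption,*
$$\liminf_{\varepsilon\to0}\frac{u(x,\varepsilon)-\bar u(x,\varepsilon)}{\varepsilon^2}\ge\frac{\Gamma_B}2 .$$
3. *If $\ell\in\mathbb D^{1,q}$ for some $q>2$, then $\Gamma_B<\infty$ and the quotient converges to $\Gamma_B/2$. Replicating $\mathbb E_{\mathbb Q}[X_T|\mathcal G^\varepsilon_T]$ attains $\bar u(x,\varepsilon)$ up to $o(\varepsilon^2)$.*

*In particular, price-adapted strategies can attain $u(x,\varepsilon)$ up to $o(\varepsilon^2)$ if and only if $\lambda$ is deterministic.*

Below, $\asymp$ means that the ratio is bounded away from $0$ and $\infty$ for small $\varepsilon\neq0$.

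**Theorem 4.2.** *Let $d=1$ and $T=2$. Let $\omega:[0,1]\to[0,\infty)$ be continuous, nondecreasing and concave, with $\omega(0)=0$ and $\omega(s)/s\to\infty$ as $s\downarrow0$. There is a model satisfying Assumption 2.2, with $|\lambda|\le1$, such that for every $x>0$ and every $U$ satisfying Assumption 2.1,*
$$u(x,\varepsilon)-\bar u(x,\varepsilon)\asymp\omega(\varepsilon^2).$$
*For $\lambda=\operatorname{sign}(R_1)1_{(1,2]}$, the difference is $\asymp|\varepsilon|$, and $\bar u(x,\cdot)$ is not differentiable at $0$.*

### 4.2. Lévy-driven models

The next condition says that the base rule can be run on the perturbed prices, and that its response is linear in the noise to first order.

**Assumption 4.3.** There are $\mathbb G^\varepsilon$-predictable processes $\pi^{[\varepsilon]}$, with $\varrho\sup_\varepsilon\|\pi^{[\varepsilon]}\|_\infty<1$, such that $(\pi^{[\varepsilon]}-\pi)/\varepsilon\to\dot\pi$ in every $L^q(dt\otimes\mathbb Q)$. The limit $\dot\pi$ belongs to the closure $\overline{\mathcal S}$ of $\mathcal S$ in $L^4(dt\otimes\mathbb Q)$.

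*Remark 4.4.* Let $\pi_t=p(t,R_{t-})$, where $\varrho\|p\|_\infty<1$ and $p$ is differentiable in $r$ with $p_r$ bounded. Then the assumption holds with $\pi_t^{[\varepsilon]}=p(t,R^\varepsilon_{t-})$ and $\dot\pi_t=p_r(t,R_{t-})N_{t-}$. Indeed, the convergence is dominated, and $\overline{\mathcal S}$ contains $N_-$ and is stable under multiplication by bounded $\mathbb G^0$-predictable processes. The same argument covers smooth functions of finitely many lagged returns and moving averages.

Put $X^{[\varepsilon]}:=x\mathcal E(\pi^{[\varepsilon]}\cdot R^\varepsilon)$ and
$$\Xi:=\pi\cdot N_T+\dot\pi\cdot R^\pi_T-\alpha,\qquad \Gamma:=\|\Xi\|_A^2 .$$
By (3) and Lemma 3.4, $\Xi\in\mathcal M\cap\mathcal L$.

**Theorem 4.5.** *Let Assumptions 2.1, 2.3 and 4.3 hold, and let $\kappa$ be given by* (5). *Then*
$$u(x,\varepsilon)-\mathbb E\big[U(X_T^{[\varepsilon]})\big]=\tfrac12\Gamma\varepsilon^2+o(\varepsilon^2),\tag{7}$$
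$$u(x,\varepsilon)-\bar u(x,\varepsilon)=\tfrac12\kappa(\varepsilon)\Gamma\varepsilon^2+o(\varepsilon^2).\tag{8}$$

## 5. Proofs of the expansion theorems

We use the nonnegative function
$$\mathsf B(a,b):=U(b)+U'(b)(a-b)-U(a)=(a-b)^2\int_0^1(1-s)\,|U''(b+s(a-b))|\,ds.\tag{9}$$

### 5.1. Lévy-driven models

**Lemma 5.1.** *Let Assumption 2.3 hold. Let $\theta^\varepsilon$ be $\mathbb F$-predictable and bounded in every $L^q(dt\otimes\mathbb Q)$. Suppose that $\varpi^\varepsilon=\pi+\varepsilon\theta^\varepsilon$ satisfies $\varrho\sup_\varepsilon\|\varpi^\varepsilon\|_\infty<1$. Put*
$$\xi^\varepsilon=x\mathcal E(\varpi^\varepsilon\cdot R^\varepsilon)_T,\qquad \alpha^\varepsilon=\pi\cdot N_T+\theta^\varepsilon\cdot R_T^\pi .$$
*Then $\varpi^\varepsilon$ is admissible for small $\varepsilon$, we have $\xi^\varepsilon/X_T=1+\varepsilon\alpha^\varepsilon+O(\varepsilon^2)$ in every $L^q$, and*
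$$\mathbb E[U(\xi^\varepsilon)]=u(x,0)-\tfrac12\|\alpha^\varepsilon\|_A^2\,\varepsilon^2+o(\varepsilon^2).$$

*Proof.* For small $\varepsilon$, the jumps of $\varpi^\varepsilon\cdot R^\varepsilon$ lie in a fixed compact subset of $(-1,1)$. The logarithm of the wealth then has uniformly bounded jumps, drift rate and variance rate, and so does $\log X$. Thus $\rho=x\mathcal E(\varpi^\varepsilon\cdot R^\varepsilon)/X$ has $\sup_t\rho_t^{\pm1}$ bounded in every $L^q$.

Since $[R,N]=0$, Itô's formula gives
$$d\rho=\varepsilon\rho_-\,(\theta^\varepsilon dR^\pi+\varpi^\varepsilon dN).$$
One application of (3) gives $\sup_t|\rho_t-1|=O(\varepsilon)$ in every $L^q$. A second gives the expansion of $\rho_T$.

The process $\rho$ is an $\mathbf R$-martingale, so $\mathbb E[U'(X_T)(\xi^\varepsilon-X_T)]=0$. Hence $u(x,0)-\mathbb E[U(\xi^\varepsilon)]=\mathbb E[\mathsf B(\xi^\varepsilon,X_T)]$. By continuity of $U''$, (1) and the moment bounds, the integral in (9) converges to $|U''(X_T)|/2$ in every $L^q$. □

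*Proof of Theorem 4.5.* Apply Lemma 5.1 to $\pi^{[\varepsilon]}$. Then $\alpha^\varepsilon\to\alpha+\Xi$, and $\|\alpha+\Xi\|_A^2=\|\alpha\|_A^2+\Gamma$. With (2), this proves (7). It also shows that
$$r_\varepsilon:=\varepsilon^{-1}\log\big(X^{[\varepsilon]}_T/X_T^\varepsilon\big)-\Xi\to0\quad\text{in probability}.\tag{10}$$

*Upper bound in* (8). Fix $\psi\in\mathcal S$ and put $\Psi=\psi\cdot R^\pi_T$. In each term (6) of $\psi$, replace $G$ with $\mathbb E_{\mathbb Q}[G|\mathcal G_t^\varepsilon]$ and $N$ with $\widehat N$. Call the result $\psi^\varepsilon$. The proportion
$$\varpi^\varepsilon=\pi^{[\varepsilon]}-\varepsilon\psi^\varepsilon1_{\{|\psi^\varepsilon|\le|\varepsilon|^{-1/2}\}}$$
is price-adapted and satisfies the conditions of Lemma 5.1 for small $\varepsilon$.

By (3), (4) and Lemma 3.1, $\alpha^\varepsilon=\alpha+\Xi-\widehat\Psi+o(1)$ in $\|\cdot\|_A$. Since $\alpha+\Xi\in\mathcal L$ and $\langle\alpha,\Psi\rangle_A=0$, Lemma 3.2 yields
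$$\|\alpha^\varepsilon\|_A^2=\|\alpha\|_A^2+\kappa(\varepsilon)\Gamma+(1-\kappa(\varepsilon))\|\Xi-\Psi\|_A^2+o(1).$$
By Lemma 3.4, $\|\Xi-\Psi\|_A$ can be made arbitrarily small. Lemma 5.1 and (2) give the upper bound.

*Lower bound in* (8). Let $\xi>0$ be any price-adapted terminal wealth. The duality theorem of [KS99] gives $\mathbb E[U'(X_T^\varepsilon)(\xi-X^\varepsilon_T)]\le0$, and so
$$u(x,\varepsilon)-\mathbb E[U(\xi)]\ge\mathbb E_{\mathbb Q}[Z_T\mathsf B(\xi,X^\varepsilon_T)].$$
Fix $K$ and put
$$\underline w_\varepsilon:=w\wedge\inf_{0<|v|\le K|\varepsilon|}\frac{2Z_T\,\mathsf B(e^vX^\varepsilon_T,X^\varepsilon_T)}{v^2}.$$
By (2) and (9), $\underline w_\varepsilon\to w$ in probability, hence in $L^1$.

The function $v\mapsto\mathsf B(e^vb,b)$ increases as $v$ moves away from zero in either direction. The variable $\eta=\varepsilon^{-1}\log(\xi/X_T^{[\varepsilon]})$ is $\mathcal G^\varepsilon_T$-measurable. Therefore, by (10),
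$$\frac{2}{\varepsilon^2}\mathbb E_{\mathbb Q}[Z_T\mathsf B(\xi,X^\varepsilon_T)]\ge\mathbb E_{\mathbb Q}\big[\underline w_\varepsilon\big((\Xi+\eta+r_\varepsilon)^2\wedge K^2\big)\big]\ge\mathbb E_{\mathbb Q}\big[w\big((\Xi+\eta)^2\wedge K^2\big)\big]-o(1).$$
The error is uniform in $\xi$, because $v^2\wedge K^2$ is bounded and Lipschitz. Lemma 3.3 completes the proof. □

### 5.2. Preliminaries for Brownian models

From here to the end of Section 6, Assumption 2.2 holds. Write a terminal wealth in the $\varepsilon$-market as $\xi=f(m)$. Since $Z_TU'(X_T)=y$,
$$u(x,0)-\mathbb E[U(\xi)]=y\,\mathbb E_{\mathbb Q}[k(m,\ell)]+y\big(x-\mathbb E_{\mathbb Q}[\xi]\big),\tag{11}$$
where
$$k(m,l):=\int_l^m(1-e^{l-s})f'(s)\,ds=y^{-1}e^l\,\mathsf B(f(m),f(l)).$$
Both terms on the right of (11) are nonnegative. We record two properties of $k$.

- Projecting $m$ and $l$ onto a compact interval does not increase $k(m,l)$.
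- On such an interval, $2k(m,l)/(m-l)^2$ extends to a continuous positive function, equal to $f'$ on the diagonal.

On an extension of the space, take an independent Brownian motion $W$ and set
$$R':=\frac{R^\varepsilon}{1+\varepsilon^2}+\frac{\varepsilon W}{\sqrt{1+\varepsilon^2}}.$$
Under $\mathbb Q$, the processes $R$ and $R'$ are conditionally i.i.d. given $\mathcal G_T^\varepsilon$. They are Brownian motions with correlation $\cos\tau=(1+\varepsilon^2)^{-1}$, where $\tau\sim\sqrt2|\varepsilon|$.

For a functional $G=G(R)$, write $G'=G(R')$. Then $\mathbb E_{\mathbb Q}[G|\mathcal G^\varepsilon_T]=\mathbb E_{\mathbb Q}[G'|\mathcal F_T]$. If $G\in L^2$ has chaos components $G_n$, Mehler's formula gives
$$\big\|G-\mathbb E_{\mathbb Q}[G|\mathcal G_T^\varepsilon]\big\|_2^2=\sum_{n\ge1}\big(1-(1+\varepsilon^2)^{-n}\big)\|G_n\|_2^2 .\tag{12}$$
Divided by $\varepsilon^2$, this tends to $\sum_nn\|G_n\|_2^2$. The limit is $\|DG\|_2^2$ if $G\in\mathbb D^{1,2}$, and is infinite otherwise.

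### 5.3. Proof of Theorem 4.1(2)

Put $\Lambda:=\liminf_{\varepsilon\to0}2\varepsilon^{-2}(u(x,0)-\bar u(x,\varepsilon))$. By (2), we must show that $J\le\Lambda$. We may assume $\Lambda<\infty$.

Fix $b\in(0,1)$ and $\chi\in C^1(\mathbb R)$ such that $\chi'$ has compact support and $(\chi')^2\le bf'$. For some $\delta>0$,
$$2k(m,l)\ge(\chi(m)-\chi(l))^2\wedge4\delta^2,\qquad m,l\in\mathbb R.\tag{13}$$
To see this, project $m$ and $l$ onto an interval containing the support of $\chi'$. Near the diagonal, use $b<1$. Away from it, $k$ has a positive minimum.

Since $\chi$ is bounded, (13) gives $k(m,l)\ge c(\chi(m)-\chi(l))^2$ for some $c>0$. For price-adapted wealth, $m$ is $\mathcal G^\varepsilon_T$-measurable. Thus (11) and (12) imply $\chi(\ell)\in\mathbb D^{1,2}$.

To obtain the sharp constant, put $\Phi=\delta e^{i\chi/\delta}$. By (13), $2k(m,l)\ge|\Phi(m)-\Phi(l)|^2$. Using (11), (12) and the chain rule,
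$$\Lambda\ge y\|D\Phi(\ell)\|_2^2=y\|D\chi(\ell)\|_2^2 .\tag{14}$$

Now take smooth $\varphi_n$ with $\varphi_n(l)=l$ on $[-n,n]$, $0\le\varphi_n'\le1$, and $\varphi_n'$ compactly supported. Choose $\chi$ as above, nondecreasing, with $\chi'=\sqrt{bf'}$ on an open interval containing the support of $\varphi_n'$. Then $\varphi_n=\vartheta\circ\chi$ for a $C^1$ function $\vartheta$ with bounded derivative and $|\vartheta'\circ\chi|\le(bf')^{-1/2}$. By (14), and letting $b\uparrow1$,
$$y\,\mathbb E_{\mathbb Q}\Big[f'(\ell)\int_0^T|D_t\varphi_n(\ell)|^2dt\Big]\le\Lambda .$$

As $1/f'(\ell)$ has all moments, Hölder's inequality bounds $D\varphi_n(\ell)$ in $L^{3/2}$. Also $\varphi_n(\ell)\to\ell$ in $L^{3/2}$. By weak compactness and closedness of $D$, we get $\ell\in\mathbb D^{1,3/2}$. Hence $D\varphi_n(\ell)=\varphi_n'(\ell)D\ell$, and Fatou's lemma gives $J\le\Lambda$. □

### 5.4. Proof of Theorem 4.1(3)

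Fix $r\in(2,q)$. By Hölder's inequality and the chain rule, $J<\infty$, $X_T\in\mathbb D^{1,r}$ and $DX_T=f'(\ell)D\ell$. We claim that, for $G\in\mathbb D^{1,r}$,
$$\varepsilon^{-1}\big(\mathbb E_{\mathbb Q}[G|\mathcal G^\varepsilon_T]-G\big)\to\int_0^TD_tG\,dN_t\quad\text{in }L^r.\tag{15}$$
The right side is a Wiener integral conditionally on $R$.

For smooth cylindrical $G$, this follows from Taylor's formula, since $R'-R=\varepsilon(N+W)+O(\varepsilon^2)$. To extend it, we use the rotation argument of Maurey and Pisier [Pis86]. Write $R'=R\cos\tau+W'\sin\tau$, where $W'$ is a Brownian motion independent of $R$. Along this rotation, position and velocity are independent Brownian motions. Differentiating $G$ along it gives $\|G'-G\|_r\le C_r\tau\|DG\|_r$. So the left side of (15) is uniformly bounded as an operator from $\mathbb D^{1,r}$ to $L^r$, and the claim follows by density.

By Brownian representation in $\mathbb G^\varepsilon$, the variable $\xi^\varepsilon=\mathbb E_{\mathbb Q}[X_T|\mathcal G^\varepsilon_T]$ is a price-adapted terminal wealth with $\mathbb E_{\mathbb Q}[\xi^\varepsilon]=x$. Jensen's inequality bounds $(\xi^\varepsilon)^{\pm1}$ in every $L^s$. Hence $Z_T$ times the integral in (9), evaluated at $(\xi^\varepsilon,X_T)$, converges in every $L^s$ to $Z_T|U''(X_T)|/2=y/(2f'(\ell))$.

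As $r>2$, (11) and (15) give
$$\varepsilon^{-2}\big(u(x,0)-\mathbb E[U(\xi^\varepsilon)]\big)\to J/2 .$$
Together with Proposition 2.4 and the lower bound of Section 5.3, this proves the assertion. □

### 5.5. Proof of Theorem 4.2

Let $\lambda=G1_{(1,2]}$, where $G$ is $\mathcal G_1^0$-measurable and $|G|\le1$. Put $\mathfrak s(\varepsilon)=\|G-G'\|_2^2$. We first show that, for positive constants $c$ and $C$,
$$c\,\mathfrak s(\varepsilon)-C\varepsilon^2\le u(x,0)-\bar u(x,\varepsilon)\le C\big(\mathfrak s(\varepsilon)+\varepsilon^2\big).\tag{16}$$
With $I=R_2-R_1$, we have $\ell=GI-G^2/2$. Hence
$$\ell-\ell'=(G-G')\Big(I-\frac{G+G'}2\Big)+G'(I-I').\tag{17}$$
The Gaussian pair $(I,I')$ is independent of $(G,G')$, and $I-I'=O(\varepsilon)$ in every $L^q$.

For the upper bound, use $\xi^\varepsilon=\mathbb E_{\mathbb Q}[f(\ell')|\mathcal F_T]$. By convexity of $\mathsf B(\cdot,X_T)$, its loss in (11) is at most
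$$y\,\mathbb E_{\mathbb Q}[k(\ell',\ell)]\le C\,\mathbb E_{\mathbb Q}\big[e^{C(|I|+|I'|)}(\ell-\ell')^2\big].$$
Now apply (17) and independence.

For the lower bound, the two properties of $k$ give $k(m,l)+k(m,l')\ge c(l-l')^2$ for $m\in\mathbb R$ and $|l|,|l'|\le5$. If $m$ is $\mathcal G^\varepsilon_T$-measurable, then $\mathbb E_{\mathbb Q}[k(m,\ell)]=\mathbb E_{\mathbb Q}[k(m,\ell')]$. The event $\{I,I'\in[2,4]\}$ has probability bounded away from zero. On this event,
$$|\ell|,|\ell'|\le5,\qquad (\ell-\ell')^2\ge\tfrac12(G-G')^2-(I-I')^2 .$$
This proves (16). Since $u(x,0)-u(x,\varepsilon)=O(\varepsilon^2)$, it remains to compute $\mathfrak s$.

For $G=\operatorname{sign}(R_1)$, rotational invariance shows that $\mathbb Q[G\ne G']$ is proportional to $\tau$. So $\mathfrak s(\varepsilon)\asymp|\varepsilon|$, which gives the last assertion of the theorem.

For general $\omega$, concavity gives $\omega(s)=\int_{(0,1]}(1\wedge(s/r))\,\mu(dr)$ for a finite measure $\mu$. Splitting $(0,1]$ at the points $4^{-j}$ and rescaling, we find $b_j\ge0$ with
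$$\sum_{j\ge0}b_j\le\tfrac14,\qquad \omega(\varepsilon^2)\asymp\sum_{j\ge0}b_j\,(1\wedge4^j\varepsilon^2).$$
Let $g,g_0,g_1,\dots$ be normalized increments of $R$ over disjoint subintervals of $[0,1]$. Put
$$S=\sum_j\sqrt{b_j}\,\sin(2^jg_j),\qquad G=\sin(g+S).$$
The series converges in $L^2$, since its terms are independent and centered.

Replacing $g'$ with $g$ changes $\|G-G'\|_2$ by $O(\varepsilon)$. Since $\mathbb E_{\mathbb Q}[\cos^2(g+a)]$ is bounded away from zero uniformly in $a$,
$$\|\sin(g+S)-\sin(g+S')\|_2^2\asymp1-\mathbb E_{\mathbb Q}[\cos(S-S')]=1-\prod_j\mathbb E_{\mathbb Q}\big[\cos(\sqrt{b_j}\,d_j)\big].$$
Here the variables $d_j=\sin(2^jg_j)-\sin(2^jg_j')$ are independent, symmetric and bounded by $2$. As $\sum_jb_j\le1/4$, the last expression is $\asymp\sum_jb_j\|d_j\|_2^2$. A Gaussian computation gives, uniformly in $j$,
$$\|d_j\|_2^2=\big(1-e^{-4^j(1-\cos\tau)}\big)\big(1+e^{-4^j(1+\cos\tau)}\big)\asymp1\wedge4^j\varepsilon^2 .$$
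Since $\varepsilon^2=o(\omega(\varepsilon^2))$, we obtain $\mathfrak s(\varepsilon)\asymp\omega(\varepsilon^2)$, and (16) completes the proof. □

## 6. Characterization of $\Gamma_B$ through the risk-tolerance wealth process

Under Assumption 2.2, the risk-tolerance wealth process of [KS06] is $\mathcal R_t=\mathbb E_{\mathbb Q}[f'(\ell)|\mathcal F_t]$. Put
$$\frac{d\widetilde{\mathbf R}}{d\mathbb Q}=\frac{\mathcal R_T}{\mathcal R_0},\qquad h=\frac{\pi X}{\mathcal R}.$$

**Proposition 6.1.** *We have $\alpha=(\mathcal R_T/X_T)(h\cdot N_T)$. If $J<\infty$, then $h_t=\mathbb E_{\widetilde{\mathbf R}}[D_t\ell\,|\,\mathcal F_t]$ for a.e. $t$, and*
$$\Gamma_B=y\,\mathcal R_0\;\mathbb E_{\widetilde{\mathbf R}}\Big[\int_0^T\big|D_t\ell-\mathbb E_{\widetilde{\mathbf R}}[D_t\ell\,|\,\mathcal F_t]\big|^2dt\Big].\tag{18}$$

*Proof.* The ratio of wealth processes $\mathcal R/X$ takes values in $[1/c_2,1/c_1]$. It is a constant plus an integral with respect to $R^\pi$. By the Appendix, $h\cdot N$ and $\pi\cdot N$ are square-integrable $\mathbf R$-martingales. Integration by parts gives
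$$(\mathcal R/X)(h\cdot N)=\pi\cdot N+(h\cdot N)\cdot(\mathcal R/X).$$
So the proposed variable lies in $\pi\cdot N_T+\mathcal M$. Its product with $A(X_T)=X_T/\mathcal R_T$ is $h\cdot N_T$, which is orthogonal to $\mathcal M$ in $L^2(\mathbf R)$. Hence it equals $\alpha$, and
$$\|\alpha\|_A^2=y\,\mathcal R_0\,\mathbb E_{\widetilde{\mathbf R}}\Big[\int_0^T|h_t|^2dt\Big].$$

If $J<\infty$, then $X_T\in\mathbb D^{1,3/2}$ and $DX_T=\mathcal R_TD\ell$. The Clark–Ocone formula, valid on $\mathbb D^{1,1}$ by [KOL91], gives $\pi_tX_t=\mathbb E_{\mathbb Q}[\mathcal R_TD_t\ell|\mathcal F_t]$. This identifies $h$, and (18) follows from Pythagoras' theorem. □

*Proof of Theorem 4.1(1).* Nonnegativity follows from (18). If $\lambda$ is deterministic, then $D\ell=\lambda$ and $\Gamma_B=0$.

Conversely, let $\Gamma_B=0$. Then $D\ell=h$ is adapted and belongs to $L^2(dt\otimes\mathbb Q)$, so $\ell\in\mathbb D^{1,2}$. The Clark–Ocone formula gives $\operatorname{Var}_{\mathbb Q}(\ell)=\|D\ell\|_2^2$. In terms of chaos components,
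$$\sum_{n\ge1}\|\ell_n\|_2^2=\sum_{n\ge1}n\|\ell_n\|_2^2 .$$
Thus $\ell_n=0$ for $n\ge2$, and $h$ is deterministic. As $\mathbb E_{\mathbb Q}[Z_T]=1$, we get $Z_T=\mathcal E(h\cdot R)_T$, and so $\lambda=h$. □

*Remark 6.2.* For $U=\log$, the quantity $J$ is the Fisher information of $\mathbb P$ relative to $\mathbb Q$, and $\|\alpha\|_A^2=\mathbb E[\int_0^T|\lambda_t|^2dt]$ is twice the relative entropy. So $\Gamma_B$ is the logarithmic Sobolev deficit.

## 7. Examples

### 7.1. The Black–Scholes model with an unknown drift

Let the drift be constant but unknown, with a compactly supported prior $\mu$. Then
$$Z_t=\int e^{\theta^\top R_t-|\theta|^2t/2}\mu(d\theta),$$
and $\lambda_t$ is the posterior mean. Since $D_t\ell=\lambda_T$ is bounded, Theorem 4.1(3) applies, and $\Gamma_B>0$ unless $\mu$ is a point mass. For logarithmic utility, $\Gamma_B=\mathbb E[\int_0^T|\lambda_T-\lambda_t|^2dt]$.

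### 7.2. A jump diffusion with state-dependent drift

Let $U=\log$ and $\sigma>0$. Take $b\in C^1(\mathbb R)$ with bounded derivative and $\varrho\|b\|_\infty<\sigma^2$, and put $Z=\mathcal E(\sigma^{-2}b(R_-)\cdot R^c)$. Under $\mathbb P$, the return has drift $b(R_t)$, while $\sigma^2$ and $F$ are unchanged. Set
$$\gamma(a)=\tfrac12\sigma^2a^2+\int\big(az-\log(1+az)\big)F(dz),\qquad |a|<1/\varrho .$$
As $\gamma'(0)=0$ and $\gamma''\ge\sigma^2$, the function $p=(\gamma')^{-1}\circ b$ is well defined. It has a bounded derivative, and $\varrho\|p\|_\infty<1$.

For $\pi=p(R_-)$, the $\mathbb P$-drift $b(R_-)-\gamma'(\pi)$ of $R^\pi$ vanishes, so $\pi$ is optimal. Assumptions 2.3 and 4.3 hold. Here $\mathbf R=\mathbb P$, $\alpha=\pi\cdot N_T$ and $d\langle R^\pi\rangle=\gamma''(\pi)dt$. Hence
$$\Gamma=\mathbb E\Big[\int_0^T\frac{t\,b'(R_t)^2}{\gamma''(p(R_t))}\,dt\Big],$$
which is positive unless $b$ is constant.

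### 7.3. General utility

For every $U$ satisfying Assumption 2.1, and all $R$ and $N$ as in Assumption 2.3, there is a model with $\Gamma>0$. Take $p\in C^1(\mathbb R)$ with $p'$ positive and bounded, and $\varrho\|p\|_\infty<1$. Define
$$\pi=p(R_-)1_{(T/2,T]},\qquad X=x\mathcal E(\pi\cdot R),\qquad Z_T=y/U'(X_T),$$
where $y$ normalizes $Z_T$. Then $U'(X_T)=y\,d\mathbb Q/d\mathbb P$, so $X$ is optimal. By (1) and the conditional moment bounds for $X_T/X_t$, the process $Z_tU'(X_t)$ is bounded away from $0$ and $\infty$. Assumptions 2.3 and 4.3 follow.

The variable $V=N_{T/2}\int_{T/2}^Tp'(R_{t-})\,dR^\pi_t$ is a nonzero element of $\mathcal M$. Both $\pi\cdot N_T$ and $\dot\pi\cdot R^\pi_T-V$ depend only on $R$ and on the increments of $N$ after $T/2$. They are therefore orthogonal to $V$, as is $\alpha$. Thus $\langle\Xi,V\rangle_A=\|V\|_A^2$, and $\Gamma\ge\|V\|^2_A>0$.

### 7.4. The role of the small jumps

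Take any model with $\Gamma>0$ from Sections 7.2 or 7.3.

*Brownian noise.* By (5), $\kappa(\varepsilon)\to1$ if $\sigma>0$, whereas $\kappa\equiv0$ if $\sigma=0$.

*Lévy densities.* Let $\tilde\sigma=0$, and let $F$ and $\widetilde F$ have densities $f_R$ and $f_N$. Suppose that $|z|f_R(z)\to c\in[0,\infty]$ as $z\to0$. The density $|\varepsilon|f_R(\varepsilon z)$ of $F_\varepsilon$ tends to $c/|z|$. By dominated convergence,
$$\lim_{\varepsilon\to0}\frac{u(x,\varepsilon)-\bar u(x,\varepsilon)}{\varepsilon^2}=\frac\Gamma2\int\frac{c}{c+|z|f_N(z)}\,z^2\,\widetilde F(dz),$$
with the fraction read as $1$ when $c=\infty$. There are three regimes.

- If $f_R$ is bounded, then $c=0$. The expansion of [MS24] is attainable from prices.
- If the small jumps are of variance gamma type, then $0<c<\infty$. Only a part of the loss $\Gamma\varepsilon^2/2$ can be removed.
- If the small jumps are stable-like, then $c=\infty$. The uncorrected rule is optimal to second order among price-adapted strategies.

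*Resonance.* Let $N$ be a compensated standard Poisson process, and let $F=\sum_{j\ge1}\delta_{2^{-j}}$. Then $\kappa(2^{-j})=1/2$, and $\kappa=0$ at all other points. By (2) and (8),
$$\bar u(x,\varepsilon)=u(x,0)-\tfrac12\big(\|\alpha\|_A^2+\kappa(\varepsilon)\Gamma+o(1)\big)\varepsilon^2 .$$
So $\bar u(x,\cdot)$ has no quadratic expansion at $0$, and it is discontinuous at $2^{-j}$ for all large $j$.

## Appendix: the hypotheses of the full-information expansion

We use the notation of [MS24], and "MS" precedes the numbers of its assumptions. Here $M^\perp=N$ and $\phi=\zeta=0$. We shall see that $\beta=0$, and so $g=0$. Also $\widetilde R^\pi=M^{\perp,H}=N$.

In both settings, $X_T/X_t$ has conditional $\mathbb Q$-moments of every real order, bounded uniformly in $t$. Under Assumption 2.3, this follows from the bounded characteristics of $\log X$. Under Assumption 2.2, it follows from the same property of $Z_T/Z_t$ and the Lipschitz continuity of $\log f$.

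By (1), the variables $U'(X_T)^{\pm1}$, $w$ and $d\mathbf R/d\mathbb Q$ then have all moments. The conjugate of $U$ grows at most polynomially at $0$ and $\infty$, so the dual value function is finite (MS 2.2).

*Brownian models.* The process $M=R-\int_0^\cdot\lambda_tdt$ is a $\mathbb P$-Brownian motion, and $R^\pi$ is an $\mathbf R$-Brownian motion. We have $Y=y\mathcal E(-\lambda\cdot M)$ and $\nu=I$, and all martingales are continuous. Only the exponential moment condition MS 4.9 needs proof.

By localization and Jensen's inequality,
$$\tfrac12\mathbb E_{\mathbb Q}\Big[\int_t^T|\pi_s|^2ds\,\Big|\,\mathcal F_t\Big]\le\mathbb E_{\mathbb Q}[\log(X_t/X_T)\,|\,\mathcal F_t]\le C .$$
By the energy inequalities, $\int_0^T|\pi_s|^2ds$ has an exponential moment under $\mathbb Q$, and by Hölder's inequality also under $\mathbf R$. Given $R$, the variable $\pi\cdot N_T$ is centered Gaussian with this variance. This proves MS 4.9.

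*Lévy-driven models.* For small $\delta>0$, the proportions $\pi\pm\delta$ are admissible. By optimality of $X$, the positive processes $\mathcal E(\pm\delta R^\pi)$ are $\mathbf R$-supermartingales. So $R^\pi$ is an $\mathbf R$-local martingale, and (3) makes it a square-integrable martingale.

It follows that $Y_t=\mathbb E[X_TU'(X_T)|\mathcal F_t]/X_t$ and $YR$ are local $\mathbb P$-martingales. By (1) and the conditional Hölder and Jensen inequalities, $Y_t/U'(X_t)$ is bounded away from $0$ and $\infty$. Hence so is $Y/Y_-$.

Thus $Y=y\mathcal E(H)$ for a $\mathbb G^0$-adapted local martingale $H$ with bounded jumps, which is orthogonal to $N$. Let $M$ be the $\mathbb P$-martingale part of $R$. The Kunita–Watanabe decomposition $H=-\lambda\cdot M+L$ gives MS 2.3 with $\beta=0$. Since $YR$ is a local martingale, it also gives the structure condition $R=M+\int_0^\cdot\lambda\,d\langle M\rangle$.

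By Girsanov's theorem and the bounds on $Z/Z_-$, the rate $d\langle M\rangle/dt$ exists and is bounded away from $0$ and $\infty$. This gives MS 4.1 and MS 4.5. The processes $R^\pi$, $N$, $M^H$ and $\pi\cdot N$ have bounded jumps, which gives MS 4.2 and MS 4.10. Finally, $\pi$ is bounded, so $\pi\cdot N_T$ and $[\pi\cdot N]_T$ have all exponential moments. This gives MS 4.9. □
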